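# A Quasi-Polynomial Approximation Scheme for Balanced Contiguous Districting on Fine Weighted Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

A districting plan should be contiguous, balanced and compact. We give an approximation scheme for all three criteria, with arbitrary nonnegative weights and any number $k$ of districts, on rectangular grids that are sufficiently fine or whose cells may be subdivided. Given a tolerance $\varepsilon\le 1/2$, a slack $\xi>0$ and a fixed $\delta>0$, the algorithm returns exactly $k$ connected districts, each weighing within a factor $1\pm(\varepsilon+\xi)$ of the average. Their boundary is at most $1+\delta$ times as long as that of the best $(1\pm\varepsilon)$-balanced plan. The running time is quasi-polynomial in the input size and $1/\xi$. The main step is a structure theorem: the crowded regions of any plan can be enclosed in rectangles and redrawn by striping, at a small fraction of the plan's length.

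## 1 Introduction

To draw police beats, fire territories or voting districts, a planner covers a map with small cells, assigns each cell a weight, and groups the cells into $k$ districts. The result is judged by three criteria.

(i) *Contiguity:* each district is connected.

(ii) *Balance:* each district has close to the average weight, from above and from below.

(iii) *Compactness:* the boundaries between districts are short.

Hettle, Zhu, Gupta and Xie [13] sought guarantees for all three on grids. For unit weights, their striping algorithm has a constant approximation ratio. Their applications, however, have highly nonuniform weights. For that case they give a dynamic program that is optimal among partitions following a given Hamiltonian path, with no bound relative to the true optimum.

With general weights, districts of very different sizes can lie side by side. One rural district may surround many cities and take some weight from each. We show that one can still come arbitrarily close to the optimum, once the mesh is fine enough.

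### 1.1 Problem Formulation

Let $G$ be the $m\times n$ grid graph, $m\le n$, with weights $w(v)\ge0$, not all zero. Let $k\ge2$, $0\le\varepsilon\le1/2$ and $A=w(V)/k$. A partition into $k$ connected districts is *$(1\pm\varepsilon)$-balanced* if every district has weight in $[(1-\varepsilon)A,(1+\varepsilon)A]$. We minimize the number of cut edges, which is half the objective of [13].

View each vertex as a unit square with its weight spread uniformly, so that $G$ becomes a rectangle $\Omega$. All curves and polygons in this paper have axis-parallel sides. A *piece* is a polygon with connected interior, possibly with holes. A *districting* divides $\Omega$ into $k$ pieces. Its *length* is the total length of the boundaries between different pieces.

Let $\mathrm{OPT}_\varepsilon$ be the infimum of the lengths of $(1\pm\varepsilon)$-balanced districtings. It is at most the number of cut edges of every $(1\pm\varepsilon)$-balanced connected partition of $G$.

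Let $\rho$ be the ratio of the largest vertex weight to the average vertex weight. For $0<\xi\le1/10$ and $0<\delta\le1/2$, put
$$Z=\frac{k\rho}{\xi\delta}\cdot\frac nm .$$
Subdividing every cell into $q\times q$ equal cells leaves $Z$ unchanged.

### 1.2 Contributions

(i) If $m\ge Z^c$ for an absolute constant $c$, we find a $(1\pm(\varepsilon+\xi))$-balanced connected $k$-partition of $G$ with at most $(1+\delta)\mathrm{OPT}_\varepsilon$ cut edges (Theorem 1). For fixed $\delta$, the time is polynomial in $mn$ plus quasi-polynomial in $Z$.

(ii) Every weighted rectangular grid meets this condition after a polynomial subdivision. This gives a quasi-polynomial scheme with no assumption on the weights, if cells may be subdivided (Corollary 1). The slack $\xi$ may be inverse polynomial.

(iii) Both results rest on a relaxation, the *outline*. It can be optimized by dynamic programming, loses only a factor $1+O(\delta)$, and can be turned back into connected districts (Theorems 2–4).

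We do not obtain polynomial time in general, or a guarantee for coarse grids with indivisible cells. The algorithm is not meant to be practical.

Section 2 reviews earlier work and Section 3 presents the algorithm. Three geometric lemmas are proved in the appendix.

## 2 Related Work

Most approximation algorithms for balanced partitioning drop contiguity and bound the parts only from above [1, 10, 14]. Fox, Klein and Mozes [11] give a bicriteria scheme for planar bisection. With contiguity, Cohen-Addad, Klein and Marx [9] solve the planar problem exactly, in time exponential in $k$ and the branchwidth. Striping for unit weights goes back to Christou and Meyer [7]. Approximation results also exist for other objectives, such as capacitated clustering [8] and packing districts of small radius [6]. We know of no earlier approximation scheme for boundary length with contiguity, two-sided balance, nonuniform weights and unbounded $k$.

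| Work | Setting | Balance | Compactness | Contiguity |
|---|---|---|---|---|
| [14] | general graphs | at most $2A$ | $O(\sqrt{\log\lvert V\rvert\log k})$ | no |
| [10] | general graphs | at most $(1+\xi)A$ | $O(\log\lvert V\rvert)$ | no |
| [11] | planar, $k=2$ | $1\pm\xi$ | $1+\delta$ | no |
| [9] | planar | $1\pm\varepsilon$ | exact, exponential time | yes |
| [13] | unit-weight grids, under size conditions | within one vertex | $15.25$ | yes |
| [13] | weighted, given path | $1\pm\varepsilon$ | optimal along the path only | yes |
| **Here** | weighted grids, fine or subdivided | $1\pm(\varepsilon+\xi)$ | $1+\delta$, quasi-polynomial time | yes |

The schemes of Arora [2] and Mitchell [16] for geometric networks modify a solution so that it crosses each dividing line only a few times. Such patching is believed to fail in general for three or more noncrossing connected sets [3, 5]. We have $k$ such sets and must also preserve their weights. Instead of patching, we exchange territory among many districts at once.

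We use several known ideas. The shifted quadtree and the dynamic program over few crossings come from [2, 16]. Cutting a cyclic order at a random rotation is the tour partitioning of Haimovich and Rinnooy Kan [12]. Separating connected sets by parallel copies of one tree appears in [5]. Lemma 1 is related to region growing [15], the ball construction of [17], and the removal of dense balls in [4].

## 3 Hierarchical Striping

**Theorem 1.** *There is an absolute constant $c$ with the following property. If $m\ge Z^c$, Algorithm 1 returns a $(1\pm(\varepsilon+\xi))$-balanced partition of $G$ into exactly $k$ connected districts, with at most $(1+\delta)\mathrm{OPT}_\varepsilon$ cut edges. It is deterministic and uses*
$$(mn)^{O(1)}+2^{(\log Z)^{C(\delta)}}$$
*arithmetic operations, where $C(\delta)=2^{O(1/\delta)}$.*

**Corollary 1.** *Fix $\delta$. For any weights and any $2\le k\le mn$, one can compute a $(1\pm(\varepsilon+\xi))$-balanced districting of length at most $(1+\delta)\mathrm{OPT}_\varepsilon$ with $2^{(\log(mn/\xi))^{O(1)}}$ operations. Its districts are unions of cells of a $q\times q$ subdivision of the cells of $G$, where $q=(mn/\xi)^{O(1)}$.*

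*Proof.* We have $Z\le(mn)^3/(\xi\delta)$. Subdivide with $q=\lceil Z^c\rceil$ and apply Theorem 1. ∎

Some condition on the mesh is needed when $\xi$ is inverse polynomial. Place the $3k$ numbers of a 3-Partition instance far apart on the middle row of a zero-weight grid with $2k+1$ rows. Any grouping is realized by $k$ parallel left-to-right paths that shift up or down between the numbers. So with indivisible cells, feasibility alone is NP-hard at such a slack.

> **Algorithm 1 (Hierarchical Striping).**
> **Step 1.** Coarsen the grid to side length $Z^{O(1)}$.
> **Step 2.** For each value of $\tau$ in Theorem 2, compute an outline by dynamic programming. Keep the cheapest.
> **Step 3.** Stripe its reservoirs, from the outermost inwards.
> **Step 4.** Round the resulting districting to $G$.

### 3.1 Outlines

In Sections 3.1–3.4, $\Omega$ has even integer corners and sides at most $N$. Its unit squares have nonnegative integer masses, of total $N^{O(1)}$. We are given $0<a\le b\le4a$, and call a piece *valid* if its mass lies in $[a,b]$.

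Fix an integer $\ell\ge\max\{\log_2(4N),1/\delta\}$ that also exceeds a large absolute constant. For an integer $\tau\ge\ell^{2/\delta}$, set
$$K=\tau^{18},\qquad M=\tau^{10}.$$
Write $s(R)$ for the longer side of a rectangle $R$ and $\operatorname{per}(R)$ for its perimeter.

A *request* on $R$ consists of non-overlapping segments of its sides, called *arcs*, a noncrossing partition of the arcs into *classes*, and a nonnegative *demand* for each class. The request is *met* by non-overlapping pieces in $R$, one per class, if each piece contains the arcs of its class and has mass equal to the demand.

An *outline* of a rectangle $C$ consists of pairwise disjoint rectangles in $C$, called *reservoirs*, and a set $E$ of unit edges inside $C$ and outside the reservoirs. Each reservoir carries a request and a filling, defined below. All corners, arc endpoints and demands in an outline are integers.

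Two adjacent unit squares outside the reservoirs are *joined* if their common side is not in $E$. Such a square is joined to a class if one of its sides lies in an arc of that class. The connected components of this relation are the *parts*. For a part $F$:

- its *mass* $\mu(F)$ is the mass of its squares plus the demands of its classes;
- its *price* $p(F)$ is the number of sides of its squares across which nothing is joined, plus $s(R)$ for each arc that it has on a reservoir $R$.

Every part is declared either finished or loose. A *finished* part must have mass in $[a,b]$. A *loose* part must have mass at most $b$, and a side of a square or an arc on $\partial C$.

A *filling* of a reservoir $R$ divides $R$ into *tiles* by recursive horizontal and vertical cuts, and gives each tile an outline. It also specifies integers $j(R)\ge0$ and $1\le\kappa(R)\le K$, subject to three conditions.

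**(F1)** The total mass of the loose parts of the tiles, minus the total demand of $R$, lies in $[j(R)a,\ j(R)b]$.

**(F2)** $R$ has at most $\kappa(R)$ arcs, and each tile has at most $\kappa(R)$ loose parts.

**(F3)** Each tile $C$ satisfies $\operatorname{per}(C)+\sum_{F\text{ loose in }C}p(F)\le s(R)/M$.

The loose parts are the material from which we will meet the request and build $j(R)$ new districts. The reservoirs of the outline of $\Omega$ have *depth* 1, those of their tiles have depth 2, and so on. By (F3), all depths are at most $\ell$.

The *count* of a reservoir is $j(R)$ plus the counts of its tiles. The count of an outline is its number of finished parts plus the counts of its reservoirs. The *overhead* of $R$ is
$$\operatorname{ov}(R)=\kappa(R)s(R)+\sum_{C}\operatorname{per}(C)+\sum_{F}\frac{\mu(F)}{a}\,p(F),$$
summed over its tiles $C$ and their loose parts $F$. With an absolute constant $\Lambda$ fixed in Lemma 4, define
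$$\operatorname{cost}(R)=\Lambda\operatorname{ov}(R)+\sum_C\operatorname{cost}(C),\qquad \operatorname{cost}(C)=|E|+\sum_{R\text{ in }C}\operatorname{cost}(R).$$

An outline is *sparse* if, in every square of side $\sigma\ge1$, its set $E$ and its reservoir boundaries have total length at most $K\sigma$, and all outlines nested in it are sparse.

### 3.2 Sparse Outlines for General Weights

**Theorem 2.** *Suppose $\Omega$ has a districting into $k$ valid districts whose boundary network $H$ lies on even grid lines and has length $L$. Let $\tau_0=\lceil\ell^{2/\delta}\rceil$. For some $\tau\in\{\tau_0^{4^i}:0\le i<1/\delta\}$, there is a sparse outline of $\Omega$ with no loose parts, count $k$, and cost at most $(1+O(\delta))L$.*

An *odd square* is a closed square whose corners have odd coordinates. Its boundary meets $H$ only transversally. We first show how to enclose the crowded regions of $H$ in odd squares with few crossings.

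**Lemma 1.** *Let $C\subseteq\Omega$ be a rectangle whose sides lie on odd lines or on $\partial\Omega$. There are $\lambda\in[\tau^{16},\tau^{17}]$ and pairwise disjoint odd squares $D$, of total side $S$, such that the following hold. Here $U$ is the length of $H\cap C$ that they leave uncovered.*

*(a) $|H\cap C\cap D|\ge\lambda s(D)$ for each $D$.*

*(b) Each $\partial D$ contains at most $4\lambda$ points of $H$ interior to $C$.*

*(c) Every square of side $\sigma\ge1$ contains $O(\lambda\sigma)$ uncovered length of $H\cap C$, and $O(\sigma)$ length of the boundaries $\partial D$.*

*(d) $\lambda S\le2\delta U+\tau^{-\delta}|H\cap C|$.*

*Proof.* For $\lambda>0$, let $f(\lambda)$ be the minimum of $\lambda S+U$ over all finite families of odd squares. Take a minimizer with the fewest squares. Two intersecting odd squares fit in one whose side is at most the sum of theirs, so the squares are disjoint.

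Deleting $D$ cannot decrease the objective, which gives (a). Enlarging $D$ by 2 on every side costs $4\lambda$. It covers one new unit of length for each point in (b), because the other squares are at distance at least 2. This gives (b).

For (c), fix a square of side $\sigma$. It lies in an odd square of side at most $5\sigma$, which we could add to the family. So it contains uncovered length at most $5\lambda\sigma$. The members of side at most $\sigma$ that meet it could all be replaced by one square of side at most $7\sigma$, so their total side is at most $7\sigma$. Only $O(1)$ larger members meet it.

It remains to choose $\lambda$. The function $f$ is concave, piecewise linear and at most $|H\cap C|$. Outside finitely many points, $f'(\lambda)=S$. If $\lambda S\le\delta f(\lambda)$ for some $\lambda\in[\tau^{16},\tau^{17}]$, then $\lambda S\le2\delta U$ and we are done. Otherwise $(\log f)'>\delta/\lambda$ on this interval, so $f(\tau^{16})\le\tau^{-\delta}f(\tau^{17})$. Then $\lambda=\tau^{16}$ satisfies (d), since $\lambda S\le f(\lambda)$. ∎

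**Proof of Theorem 2.**

*Choice of the quadtree and of $\tau$.* Take a quadtree of odd squares with sides $2,4,\dots,2^\ell$. Shift its root down and left from the corner of $\Omega$ by independent uniform odd numbers below $2^{\ell-1}$. For a quadtree square $Q$, let $\chi(Q)$ be the number of points of $H$ on its boundary and its two midlines. We omit the midlines when $s(Q)=2$. Define
$$d(Q)=\frac{|H\cap Q|}{s(Q)}+\chi(Q).$$

The network $H$ consists of $L/2$ edges of length 2, each crossing one odd line. That line bounds or bisects squares of side $\sigma$ with probability at most $4/\sigma$, and the crossing is then counted by at most two of them. So we may fix a shift with
$$\sum_Q s(Q)\,d(Q)\le5\ell L.\tag{1}$$

For a district $X$, let $Q_X$ be the smallest quadtree square containing $X$. Then $X$ meets the midlines of $Q_X$. Within $\Omega$ those midlines form a tree, which $H$ cuts into at most $\chi(Q_X)+1$ components. Hence
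$$\#\{X:Q_X=Q\}\le\chi(Q)+1.\tag{2}$$

The intervals $[\tau,\tau^4)$ for the listed values of $\tau$ are disjoint, and $\sum_X|H\cap\partial X|=2L$. So we may fix $\tau$ with
$$\sum_{X:\ \tau\le d(Q_X)<\tau^4}|H\cap\partial X|\le2\delta L.\tag{3}$$
Call $Q$ *dense* if $d(Q)\ge\tau$. Squares of side 2 are never dense.

*Construction.* We define an outline of $C$ recursively, starting from $C=\Omega$. Apply Lemma 1 to $C$. The reservoirs are the rectangles $R=D\cap C$, and we write $\lambda_R$ for the value of $\lambda$ used. The set $E$ consists of the uncovered edges of $H$ in $C$.

The arcs of $R$ are the segments into which $H$ and the corners of $R$ divide $\partial R\setminus\partial\Omega$. Two arcs belong to the same class if they lie on the same component of $X\cap R$, for a district $X$. The demand is the mass of that component. A component with no arc is a whole district.

The parts now correspond to the components of the sets $X\cap C$, except for whole districts inside reservoirs. A part is finished if it is a whole district. Otherwise it reaches $\partial C\setminus\partial\Omega$, and we declare it loose.

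To fill $R$, let $\sigma_R$ be the largest power of two that is at most $s(R)/\tau^{14}$. Lemma 1(a) and $|H\cap R|\le3s(R)^2$ give $s(R)\ge\tau^{16}/3$, so $\sigma_R\ge2$. Starting at the root, split every quadtree square that meets the interior of $R$ and is either dense or of side greater than $\sigma_R$. The tiles are the intersections of $R$ with the resulting leaves.

Let $j(R)$ be the number of districts contained in $R$ but in none of its tiles. For any rectangle $B$, let $r(B)$ be the number of points of $H$ on $\partial B\setminus\partial\Omega$. Set $\kappa(R)=r(R)+\tau+4$.

*Proof of feasibility.* The loose parts of the tiles make up exactly the components that have arcs and the $j(R)$ districts just counted. This gives (F1). Every district is counted once, so the count is $k$.

A tile $C=Q\cap R$ has $r(C)\le\tau+r(R)$, and hence at most $\kappa(R)$ loose parts. This gives (F2). A reservoir $R'$ in $C$ has
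$$r(R')\le4\lambda_{R'}+r(C)\le5\lambda_{R'}+r(R).$$
By induction on depth, $r(R)\le5\ell\tau^{17}$, so $\kappa(R)\le K$.

By Lemma 1(a), the reservoirs in $C=Q\cap R$ have total side at most $\tau^{-15}s(Q)$. Therefore
$$\operatorname{per}(C)+\sum_Fp(F)\le(8+2\tau+K\tau^{-15})\,s(Q)\le\tau^4\sigma_R\le s(R)/M,$$
which is (F3). Sparsity follows from Lemma 1(c).

*Proof of the cost bound.* Each unit edge of $H$ belongs to exactly one of the sets $E$. It therefore suffices to show that the total overhead is $O(\delta L)$. We treat its three terms in turn.

**Arcs.** Sum Lemma 1(d) over all outlines. The values $U$ sum to $L$, and the values $|H\cap C|$ sum to at most $(\ell+1)L$. Since $\tau^{-\delta}\le\ell^{-2}$,
$$\sum_R\lambda_Rs(R)=O(\delta L).\tag{4}$$
Of the points counted by $r(R)$, all but $5\lambda_R$ lie on the boundary of the parent reservoir. Each point on the parent's boundary is inherited by at most one child, whose side is at most half as long. So
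$$\sum_R r(R)s(R)\le5\sum_R\lambda_Rs(R)+\tfrac12\sum_R r(R)s(R).$$
With (4), this gives $\sum_R\kappa(R)s(R)=O(\delta L)$.

**Tile perimeters.** Splitting the squares of side greater than $\sigma_R$ draws length $O(\tau^{14}s(R))$ in $R$. By (4), these lengths sum to $O(\delta L)$.

Every other split is of a dense square $Q$ of side at most $\sigma_R$. The reservoirs in which a given $Q$ is split in this way have disjoint interiors. Indeed, in a reservoir nested in $R$, such a square lies strictly inside a leaf of $R$. So $Q$ contributes length at most $2s(Q)$ in total. By (1), the dense squares contribute $O(\ell L/\tau)=O(\delta L)$.

**Loose parts.** Let $e(F)$ be the number of sides of squares of $F$ that lie in $E$. The remaining contributions to the prices sum to $O(\delta L)$ by the two bounds above, and $\mu(F)/a\le4$. It remains to bound $\sum_F\mu(F)e(F)/a$.

Let $F$ be a loose part of a tile $Q\cap R$, and let $X$ be its district. Note that $e(F)\le\tau s(Q)$.

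If $X\not\subseteq R$, then $F$ lies in a component that has an arc on $R$. Such parts have total mass at most $\kappa(R)b$, so they contribute $O(\kappa(R)s(R))$.

Otherwise $X$ is counted by $j(R)$. This happens for at most one $R$, and $Q_X$ is split in that $R$. There are three cases.

1. *$d(Q_X)<\tau$.* Then $s(Q_X)>\sigma_R$. Only $O(\tau^{28})$ such squares meet $R$, and by (2) each accounts for at most $\tau+1$ districts. Each district contributes at most $4\tau\sigma_R$. The total for $R$ is $O(\tau^{16}s(R))$, which is covered by (4).

2. *$\tau\le d(Q_X)<\tau^4$.* The district contributes at most $4|H\cap\partial X|$. By (3), the total is at most $8\delta L$.

3. *$d(Q_X)\ge\tau^4$.* The parts of $X$ with $s(Q)\le s(Q_X)/\tau^2$ contribute at most $4s(Q_X)/\tau$ together. By (1) and (2), these terms sum to $O(\ell L/\tau)$.

   The other parts lie in non-dense squares inside $Q_X$ of side greater than $s(Q_X)/\tau^2$. For a fixed square $Q^*=Q_X$, the length of $H$ in all such squares is at most
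   $$\sum_{\sigma>s(Q^*)/\tau^2}\Big(\frac{s(Q^*)}{\sigma}\Big)^2\tau\sigma\le2\tau^3s(Q^*)\le\frac{2s(Q^*)d(Q^*)}{\tau},$$
   where $\sigma$ ranges over powers of two. Each edge of $H$ is counted in $e(F)$ for at most two parts overall. By (1), these parts also contribute $O(\ell L/\tau)$.

All terms are $O(\delta L)$. ∎

### 3.3 Striping the Reservoirs

The next constructions use thin passages and slightly displaced curves. An error in mass or length is *negligible* if it tends to zero with the widths used. We suppress negligible errors.

It suffices to construct non-overlapping pieces that cover all but negligible mass. Each uncovered component can then be merged into an adjacent piece, which only removes boundary.

**Theorem 3.** *From an outline of $\Omega$ with no loose parts and count $k$, one can construct a districting into $k$ valid districts whose length is at most the cost of the outline, up to negligible errors. The time is polynomial in $N$, $K$ and the cost, for any prescribed error $N^{-O(1)}$.*

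We need two geometric lemmas, proved in the appendix.

**Lemma 2.** *(a) Any $r$ arcs of $R$ can be connected, in cyclic order, to $r$ non-overlapping segments on one side of a slightly smaller concentric rectangle. The connections are non-overlapping thin passages between the two rectangles.*

*(b) Given a noncrossing partition of $r$ such segments, those in each class can be joined by non-overlapping thin pieces along that side.*

*Both constructions use $O(r)$ straight segments, of total length $O(r\,s(R))$. In particular, ignoring demands, the classes of any request can be drawn as non-overlapping pieces.*

Given pairwise disjoint rectangles $R'$, the *tolled length* of a curve is its length outside them, plus $s(R')$ for each crossing of $\partial R'$.

**Lemma 3.** *Let $F$ be a piece with bounded mass density. Let $y$ be a point inside a side of its outer boundary, outside the rectangles $R'$. Suppose that curves running just inside $\partial F$ have total tolled length at most $p$, and that every generic vertical line meets $F$ in tolled length at most $p'$.*

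*For any $0\le u_1\le\dots\le u_t\le\mu(F)$, there are disjoint curves $\gamma_1,\dots,\gamma_t$ through the interior of $F$, nested around $y$ and with endpoints near $y$, such that:*

- *they divide $F$ into $t+1$ pieces, and $\gamma_i$ cuts off mass $u_i$;*
- *each has tolled length $O(p+\sqrt t\,p')$;*
- *they stay arbitrarily close to the union of $\partial F$ and $t$ vertical lines.*

Striping a reservoir sends new curves through the reservoirs nested in it. We must therefore be able to meet requests other than the original ones.

**Lemma 4.** *There are absolute constants $\Lambda_0$ and $\Lambda$ for which the following holds. Let $R$ be a reservoir at depth $g$. Take any request on $R$ with $r$ arcs, at most $7gK$ positive demands, and the same total demand as the original request.*

*Then we can meet this request and also form as many valid districts as the count of $R$. These pieces do not overlap and cover all but negligible mass of $R$. The union of their boundaries and $\partial R$ has length at most*
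$$\operatorname{cost}(R)+\Lambda_0\,(r-\kappa(R))\,s(R).$$

*Proof.* We use induction from the deepest reservoirs outwards. Write $s=s(R)$, $\kappa=\kappa(R)$ and $t=7gK$.

*Step 1: preparing the tiles.* Shrink the contents of $R$ slightly to leave a thin collar along $\partial R$. Then shrink each tile slightly about its center. We call the massless space around the tiles the *roads*.

In each reservoir $R'$ of a tile, draw the classes temporarily by Lemma 2, leaving the rest of $R'$ empty. Put each demand on a tiny square inside the piece of its class. Choose the tiny squares of each tile to have disjoint projections on the $x$-axis. Every part $F$ is now a piece of mass $\mu(F)$.

Charge tolls at the reservoirs $R'$. Then $F$ satisfies the two length hypotheses of Lemma 3 with $p,p'=O(p(F))$:

- A curve just inside $\partial F$ follows unjoined sides while outside the reservoirs. It crosses a reservoir boundary only near the ends of arcs.
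- A vertical line meets squares of $F$ in distinct rows. Each such row also contains an unjoined side of $F$ or a unit edge of one of its arcs. The line crosses $\partial R'$ within $F$ at most twice, and only if $F$ has an arc there.

The *pool* is the union of the roads and the loose parts. It is a piece, since every loose part touches a road.

*Step 2: meeting the request.* Number the arcs clockwise. Let $u_0$ be the total loose mass minus the total demand. If arc $i$ is the first of its class, let $u_i$ be $u_{i-1}$ plus that class's demand. Otherwise let $u_i=u_{i-1}$. There are at most $t+1$ distinct values.

We draw disjoint curves $\Gamma_0,\dots,\Gamma_r$ through the pool, from the top left corner to the bottom right corner, with pool mass $u_i$ below $\Gamma_i$.

Order the tiles $C_1,C_2,\dots$ according to the recursive cuts, left before right and bottom before top. The union of $C_1,\dots,C_{v-1}$ with the left and bottom sides of $R$ is closed under moving left or down. It is therefore bounded by a monotone staircase of length at most $2s$, which contains the left side of $C_v$.

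Assign a value $u$ to the first tile $C_v$ such that $C_1,\dots,C_v$ have loose mass at least $u$. Let $F_v$ consist of the loose parts of $C_v$ and a thin frame of road around $C_v$. Apply Lemma 3 to $F_v$, with $y$ on its left side, once for all distinct values assigned to $C_v$. For each value, cut off the mass not supplied by the earlier tiles.

The curve for $u$ follows the staircase along the roads and makes an excursion into $F_v$ along the corresponding curve of Lemma 3. Displace the staircases of larger values slightly up and to the right, and give repeated values parallel copies. The curves are then disjoint. By (F3), each excursion has tolled length
$$O\big(\sqrt{t+1}\,s/M\big)=O\big(s\sqrt\ell/\tau\big)\le s/2.\tag{5}$$

The pool between $\Gamma_{i-1}$ and $\Gamma_i$ is a disc with some holes of the pool removed, so it is a piece. Call it stripe $i$. In the inner half of the collar, use Lemma 2(b) to join the bottom right ends of the stripes of each class. Use Lemma 2(a) in the outer half to connect arc $i$ to the top left end of stripe $i$. This meets the request.

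*Step 3: forming the new districts.* If $j(R)=0$, then $u_0=0$ and there is nothing to do. Otherwise (F1) gives $u_0/j(R)\in[a,b]$.

The mass below $\Gamma_0$ lies in the loose parts of some tiles $C_1,\dots,C_{v-1}$ and in the piece $F^*$ that $\Gamma_0$ cuts off from $F_v$. Call these pieces *items*. In the roads below $\Gamma_0$, draw a tree of length $O(\sum_C\operatorname{per}(C))$ that passes beside every item. Surround the tree by a thin ring, and extend each item to the ring by a short stub.

Lay the masses of the items around a circle in the order of their stubs. Mark $j(R)$ equally spaced points on the circle, with a uniformly random rotation. Cut each item at the marks that fall in it, using Lemma 3 with $y$ at the end of its stub. The resulting pieces reach the ring in order on one side of $y$.

Cut the ring at the positions corresponding to the marks. Each sector of the ring, together with its pieces, is a valid district.

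A loose part $F$ receives a mark with probability at most $\mu(F)/a$, and never receives more than five. So the cuts in loose parts have expected tolled length $O(\sum_F\mu(F)p(F)/a)$. Only polynomially many rotations assign the marks to items differently, so we can find one that attains this bound.

By (F2), $F^*$ receives at most $5\kappa$ marks. By (5) and Lemma 3, each of these cuts has tolled length $O((\sqrt{t+1}+\sqrt K)s/M)=O(s)$. In total, the cuts of this step have tolled length $O(\operatorname{ov}(R))$.

*Step 4: the nested reservoirs.* The new curves define a new request on each $R'$. Its arcs are the old arcs, subdivided at the crossings. Its classes are the components into which the curves cut the temporary pieces, and its demands are their masses. Each component has an arc, because all newly cut pieces extend to the roads.

Within one tile, the curves follow at most $t+1$ vertical lines from Step 2 and $5K$ from Step 3. Each line meets at most one tiny square, and the curves enter tiny squares only near these lines. So at most $K+(t+1)+5K\le7(g+1)K$ classes have non-negligible demand. Move the negligible demands to another class.

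Now erase the temporary drawing in $R'$ and apply the induction hypothesis. This preserves the mass and connectivity of every piece. The length drawn in $R'$ is at most $\operatorname{cost}(R')$ plus $\Lambda_0s(R')$ for each new crossing.

*Length.* The collar, tile boundaries, staircases and ring have total length at most $c_1(rs+\operatorname{ov}(R))$. The excursions and cuts have total tolled length at most $rs/2+c_2\operatorname{ov}(R)$. Here $c_1,c_2\ge1$ are absolute constants. The total length is thus at most
$$\sum_C\operatorname{cost}(C)+c_1\big(rs+\operatorname{ov}(R)\big)+\Lambda_0\big(rs/2+c_2\operatorname{ov}(R)\big).$$
Take $\Lambda_0=2c_1$ and $\Lambda=c_1+\Lambda_0(c_2+1)$. The claimed bound follows from $\operatorname{ov}(R)\ge\kappa s$. ∎

**Proof of Theorem 3.** Apply Lemma 4 to every depth-1 reservoir, with its original request.

For the running time, the length estimates show that every request arising in the recursion has a number of arcs at most a constant times the cost of the outline. Each curve has $(NK)^{O(1)}$ segments. Each level of the recursion uses a constant number of successively smaller widths, and polynomially many bits suffice for all of them. ∎

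### 3.4 Dynamic Programming

**Theorem 4.** *Suppose $\Omega$ has a sparse outline with no loose parts and count $k$. In time $(NK)^{O(K^2)}$ we can find an outline with no loose parts and count $k$ whose cost is at most that of every such sparse outline.*

*Proof.* The *summary* of an outline records its count and the number, total mass and total price of its loose parts. Charge each term $\Lambda\mu(F)p(F)/a$ to the outline containing $F$.

We process rectangles by increasing size. For every rectangle and summary, we store an outline that is at least as cheap as all sparse outlines with that summary. Conditions (F1)–(F3) depend on the tiles only through their summaries. So the usual recursion over horizontal and vertical cuts finds an equally good filling for each rectangle $R$, value $\kappa(R)$, total demand and count. It uses only rectangles smaller than $R$.

To find outlines of $C$, we cut $C$ recursively into boxes, down to unit squares. Fix a sparse outline and a box with longer side $\sigma\ge2$. There are $\sigma-1$ integer cuts across that side, and each unit edge meets at most two of them. So some cut meets at most $2K(\sigma+2)/(\sigma-1)\le8K$ edges of $E$ and of reservoir boundaries.

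Call a side of a box *inner* if it is not on $\partial C$. Every inner side lies on one of the chosen cuts. It therefore meets $O(K)$ edges of $E$ and $O(K)$ reservoirs. The state of a box records the following.

1. The edges of $E$ and the reservoirs that meet its inner sides, with the request, $\kappa$ and count of each such reservoir. These break the inner sides into $O(K)$ runs. The squares along a run are joined to each other, unless they lie in a reservoir.
2. Which runs and which classes of the listed reservoirs are connected by joins within the box. For each resulting group, we record its mass and price so far, and whether it reaches $\partial C$.
3. The summary of everything already completed inside the box.

There are $O(K^2)$ runs and classes, and hence $(NK)^{O(K^2)}$ states. Unit squares are handled directly.

To combine two boxes, check that their lists agree along the common side, and merge the groups joined across it. When a reservoir no longer meets an inner side, add its cost and count from the table of fillings, and add its demands and arc prices to their groups. A group with no remaining run or listed class is a complete part. Try both declarations, finished and loose, and keep those that are allowed.

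Every sequence of such transitions builds an outline with the recorded cost. Every sparse outline is represented by some sequence. ∎

### 3.5 Returning to the Input Grid

The last lemma moves a districting onto a grid. Its proof is in the appendix.

**Lemma 5.** *Let $Z$ exceed a large absolute constant. Let $\Omega$ have sides of length at least 1 that are multiples of $h\le Z^{-13}$. Consider a districting of length $L\le4Z$, with $k\le Z$ districts, each of area at least $1/(3Z)$.*

*In polynomial time we can turn it into a districting on the grid of mesh $h$. The new length is at most $L+O(Z^{-3})$, and each district changes on a set of area $O(Z^{-3})$.*

**Proof of Theorem 1.** Replacing $Z$ by a fixed power, we may assume that it exceeds any absolute constant and that $m\ge Z^{13}$. It suffices to prove the ratio $1+O(\delta)$ for small $\delta$. Scale so that $\Omega$ has height 1 and $A=1$. Its width and its mass density are then at most $Z$. A district of mass at least $1/3$ has area at least $1/(3Z)$.

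We first show that $1/Z\le\mathrm{OPT}_\varepsilon\le Z$. Vertical cuts give the upper bound. For the lower bound, suppose a balanced districting has length $L<1$. The horizontal and vertical lines that miss its boundary network all lie in one district, since they cross each other. Every other district then has area at most $L^2$. Thus $L^2\ge1/(3Z)$.

Let $h=1/(2\lceil Z^{13}\rceil)$. Stretch $\Omega$ horizontally by a factor at most $1+2h$, so that its width is a multiple of $2h$. Round the mass of each square of side $h$ to a multiple of a common unit $Z^{-O(1)}$, with total error at most $Z^{-2}$. Spread each rounded mass uniformly over its square. After rescaling, this is an instance of Section 3.1 with $N=Z^{O(1)}$.

Apply Lemma 5 with mesh $2h$ to a near-optimal districting. The result has length $(1+O(\delta))\mathrm{OPT}_\varepsilon$ and lies on even grid lines. Its masses change by $O(Z^{-2})$, so they lie in
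$$[a,b]=[\,1-\varepsilon-\xi/2,\ 1+\varepsilon+\xi/2\,].$$
Note that $b\le4a$. Theorems 2, 4 and 3 now compute a districting of length $(1+O(\delta))\mathrm{OPT}_\varepsilon$ that is valid for the rounded masses, up to an error of $Z^{-2}$.

Its boundary network has at most $k$ components, so it meets $O(Z/h)$ grid squares. Each has true mass at most $Zh^2$. Returning to the true masses therefore changes each district by $O(Z^2h+Z^{-2})$.

Undo the stretch and apply Lemma 5 with mesh $1/m$. This gives a connected $k$-partition of $G$. The additional mass error is $O(Z^{-2})\le\xi/2$. The additional length is $O(Z^{-3})=O(\delta)\mathrm{OPT}_\varepsilon$.

Finally, $\ell=O(\log Z+1/\delta)$ and $K\le\ell^{2^{O(1/\delta)}}$, which gives the running time. ∎

## 4 Conclusion

On rectangular grids that are fine or may be subdivided, contiguity and two-sided balance can be combined with near-optimal compactness in quasi-polynomial time, at the price of a small additional imbalance. No smoothness of the weights is needed. Striping, applied inside suitably chosen rectangles, is enough to rebuild the districts.

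Three questions remain open. The first is whether polynomial time is possible. Our argument loses logarithmic factors when it sums over scales in (1) and (4). The second is whether a scheme exists for coarse grids with light, indivisible cells and constant slack. The third is whether the result extends to hexagonal grids and irregular regions, as used in the case studies of [13].

## Appendix A: Omitted Proofs

**Proof of Lemma 2.** For (a), cut the collar open between the last arc and the first. Lead each arc to the cut along its own lane parallel to $\partial R$, with the lanes ordered as the arcs are. Then move this bundle in parallel to the target side and spread it out to the target segments. Each passage has $O(1)$ bends and length $O(s(R))$.

For (b), draw for each class a bar parallel to the side that spans its segments, and connect the bar to each segment. The spans of two classes are disjoint or nested. Place each bar farther from the side than all bars nested within its span. The resulting combs are disjoint because the partition is noncrossing. ∎

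**Proof of Lemma 3.** Choose distinct generic vertical lines, from left to right, with mass $u_i$ to the left of line $i$, up to negligible error. We first prove the weaker bound $O(p+tp')$.

Call the components of the interior of $F$ minus the lines *atoms*. No line lies in a hole of an atom, since lines are unbounded. No other atom does either, since it touches a line. So the atoms, with their holes filled, are disjoint and simply connected.

Slightly inside each filled atom, take a closed disc whose interior contains all the atom's holes. The boundaries of these discs have total tolled length $O(p+tp')$.

Just outside each disc, draw a parallel closed curve and connect it to the disc by a short segment. Whenever two atoms are adjacent across a line, connect their curves by a short segment. Also connect $y$ to the curve of an adjacent atom. All short segments can avoid the boundaries $\partial R'$.

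Since $F$ has connected interior, this network is connected. Break its cycles to obtain a forest $T$ whose union with the discs is connected and has no holes. The tolled length of $T$ is $O(p+tp')$.

For a sufficiently small $\theta$, let $G_i$ be the $\ell_\infty$-neighborhood of radius $i\theta$ of the union of $T$ and the discs to the left of line $i$. These sets are nested discs. Their boundaries avoid the holes of $F$ and meet its outer boundary only near $y$. Let $\gamma_i$ be the part of $\partial G_i$ in $F$.

Then $\gamma_i$ cuts off mass $u_i$ and has tolled length $O(p+tp')$. The curves divide the filled region of $F$ into discs. Removing the pairwise disjoint holes of $F$ from their interiors leaves these regions connected.

For the stronger bound, let $g=\lceil\sqrt t\,\rceil$. First apply this construction only to the lines whose indices are multiples of $g$. Each resulting piece has boundary of tolled length $O(p+gp')$, and vertical lines still meet it in tolled length at most $p'$.

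Fewer than $g$ lines remain to be used in each piece. Repeat the construction there. In every piece except the innermost, let the curve on its inner side take the place of $y$: attach $T$ to that curve, and include the curve in the sets whose neighborhoods are taken. All curves obtained have tolled length $O(p+gp')$, and they run close to $\partial F$ or to the $t$ lines. ∎

**Proof of Lemma 5.** Let $H$ be the boundary network. Choose a multiple $q$ of $h$ in $[Z^{-4},2Z^{-4}]$. Call the points of the grid of mesh $q$ at distance at least $q$ from $\partial\Omega$ *centers*.

Between each two consecutive columns of centers, choose a generic vertical line. By averaging, it can be chosen to cross $H$ at most $1/q$ times the horizontal length of $H$ between those columns. Do the same for the rows.

These lines cross $H$ at most $L/q$ times in total. They divide $\Omega$ into blocks with sides at most $3q$, each containing one center. No district fits inside a block.

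The districts are connected, so no two alternate around $\partial\Omega$. Hence $H$ has at most $2k$ endpoints there. In all, $H$ meets block boundaries in $\nu\le L/q+2k=O(Z^5)$ points.

Replace each block by a tiny box around its center. Replace each block side by a straight thin channel, which joins the two adjacent boxes or joins a box to $\partial\Omega$. Divide the channel lengthwise into bands, one for each interval into which $H$ cuts that side, in the same order and with the same districts. Give each remaining region the district of the block corner to which it corresponds.

Inside each box, use Lemma 2 to connect the bands that were connected within the original block, and merge the uncovered space into adjacent pieces. Every district remains nonempty and connected.

The new network has $O(\nu)$ segments. A crossing between two blocks becomes a segment of length at most $q$, and an endpoint on $\partial\Omega$ becomes one of length at most $2q$. So the length is at most $L+4kq$, plus a negligible amount inside the boxes.

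Apart from the sides of $\Omega$, the network has $O(\nu)$ distinct coordinates, each very close to a multiple of $q$. Move those near each multiple of $q$ to consecutive multiples of $h$, preserving their order. Each moves by $O(\nu h)<q/2$. This preserves the topology and changes the length by $O(\nu^2h)=O(Z^{-3})$.

A point changes district only if it lies within distance $O(q)$ of one of the $\nu$ crossing points. These points occupy area $O(\nu q^2)=O(Z^{-3})$. ∎
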